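\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\dive}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\title[Poroelasticity optimal control in the incompressible and zero-storage limit]
{Uniform error estimates for poroelasticity optimal control problems
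in the incompressible and zero-storage limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We analyze the total pressure finite element method with dG(0) time
stepping for box-constrained source control of the Biot system.
J.~J.~Lee proved first-order estimates that are uniform in the Lam\'e
parameter when the storage coefficient is bounded away from zero.
We remove this restriction: for an optimal state and adjoint with the same
regularity, the control error is of first order, with a constant independent
of the storage coefficient, the Lam\'e parameter and the conductivity.
We then dispense with regularity assumptions on the solution, for fixed
conductivity and storage bounded above.
Let the pressure target be $H^1$ in time, let the initial data be compatible
with $\Delta p_0\in L^2$, and let the polytopal domain satisfy an angle
condition where the mechanical boundary condition changes.
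Then a parameter-independent graded grid with $N$ time steps gives $L^2$
errors $O(h+N^{-1})$ for control, displacement and fluid pressure, uniformly
in the joint incompressible and zero-storage limit.
Lower bounds show that equidistant grids lose half an order in time in this
limit, and that for $L^2$ targets no time grid converges uniformly.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The equations of Biot \cite{Biot} govern the slow deformation of a porous
solid whose pores are filled with a viscous fluid. In soils and soft tissues
both constituents can be almost incompressible, so that the Lam\'e parameter
$\lambda$ is large while the storage coefficient $s_0$ is small. The
conductivity $\kappa$ is often small as well.

For the forward problem, locking at large $\lambda$ can be avoided by adding
the total pressure to the unknowns \cite{ORB,LMW}. Kreuzer and Zanotti
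\cite{KZ} proved that a backward Euler discretization of this type is
quasi-optimal in a parameter-weighted norm, with constants that are robust
in all material parameters.

The theory for control problems is more recent. Bociu and Strikwerda
\cite{BS} obtained existence of optimal controls and optimality conditions.
Khan, Lee and Singh \cite{KLS} proved estimates of order $h^s+\Delta t$,
$0<s\le1$, for a two-field scheme under $H^{1+s}$ regularity. Related results
cover thermo-poroelasticity \cite{LeeThermo} and virtual elements for the
static problem \cite{GMV}. The limit of vanishing storage and structural
viscosity is treated in \cite{LeeVisco}, at the continuous level and for a
fixed elasticity tensor.

The work closest to ours is that of Lee \cite{Lee}. It uses the total
pressure formulation, dG(0) time stepping and piecewise constant controls.
Its main results \cite[Theorems~5.12 and~5.14]{Lee} bound the control and
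state errors by $C(h+\Delta t)$, uniformly for $\lambda\ge\lambda_0>0$. They
need a lower bound $s_0\ge s_*>0$ and uniform Sobolev bounds on the optimal
state and adjoint. Their proofs also use quasi-uniform meshes and full
$H^2\times H^1$ regularity of the mechanical problem, which fails already on
a square with one clamped side (Remark~\ref{rmk:eta}). Whether a uniform
error theorem holds when $s_0\downarrow0$ and $\lambda\to\infty$ together is
left open in \cite[Section~6.2]{Lee}.

We answer this question. Elimination of the mechanical unknowns leaves a
parabolic equation for the fluid pressure \cite{Showalter,Lee}, whose mass
operator is of size
\[
  \sigma:=s_0+\alpha^2/\lambda ,
\]
where $\alpha$ is the Biot--Willis coefficient. Its coercivity is lost as
$\sigma\to0$. However, the consistency errors can be arranged to carry the
same factor $\sigma$, so this loss does not affect the error constant.
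The actual obstruction is that the optimal solution develops layers of width
$\sigma$ at the ends of the time interval. Let $\tau$ be the largest time step
and $N$ the number of steps. For $\lambda\ge\lambda_0$ and Lipschitz
polytopes we prove the following.
\begin{enumerate}
\item Suppose that the optimal state and adjoint have the regularity assumed
in \cite{Lee}, that the initial total pressure is in $H^1$, and that the
initial error is $O(h)$. Then the control error of Lee's scheme is bounded by
$C(h+\tau)$ times the corresponding norms, with $C$ independent of
$s_0\ge0$, $\lambda$ and $\kappa$ (Theorem~\ref{thm:A}). The same holds for
the state if the pressure is tracked or $\sigma+\kappa$ is bounded below.
The time grid is arbitrary, and neither elliptic regularity nor
quasi-uniformity is used.
\item For fixed $\kappa$ and $s_0$ bounded above, we bound the errors by the
data alone (Theorem~\ref{thm:B}). Here the initial data are compatible and
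$\Delta p_0\in L^2(\Omega)$. If the pressure target is $H^1$ in time and the
domain satisfies Condition~G below, then the grid $t_k=T\sin^2(\pi k/(2N))$
gives $L^2$ errors $O(h+N^{-1})$ for control, displacement and fluid
pressure, uniformly in $s_0$ and $\lambda$ (Corollary~\ref{cor:main}).
Condition~G holds for every polygon, convex or not, whose clamped and free
sides meet at angles less than $\pi$, and for boxes with any set of clamped
faces.
\item These temporal estimates are sharp when the pressure is tracked and
zero is interior to the control interval (Theorem~\ref{thm:C}). If the
pressure target is $H^1$ in time and nonzero at the final time, the control
error on an equidistant grid is at least $c\tau\sigma^{-1/2}$ for
$\tau\le\sigma\le\sigma_0$. For targets that are only bounded in $L^2$, no
choice of time grid gives uniform convergence.
\end{enumerate}

Two estimates are behind the second result. One is a weighted bound for the
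time derivative of the constrained optimal control, uniform in $\sigma$
(Proposition~\ref{prop:reg}). It comes from the monotonicity of the
optimality system, since parabolic smoothing in time is not uniform. The
other shows that the energy error of the discrete mechanics enters the fluid
pressure only quadratically (Lemma~\ref{lem:space}). Graded grids are a
classical remedy for layers \cite{RST}, and weights in time and nonuniform
grids are used for control over long horizons in \cite{GSS}. The separation
of temporal and spatial errors follows the parabolic theory of \cite{MV}.

Sections~\ref{sec:model}--\ref{sec:fem} recall the state equation, the
control problem and the scheme from \cite{Lee}, and make the dependence on
$\sigma$ explicit. The upper bounds are proved in Section~\ref{sec:error} and
the lower bounds in Section~\ref{sec:sharp}. Appendix~\ref{app:reg} contains
the proofs of the regularity results.

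\section{Problem formulation and effective mass}
\label{sec:model}

\subsection{Notation and constants}

Throughout, $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded connected
polytope whose boundary is locally a Lipschitz graph. The boundary is split
into a clamped part $\Gamma_D$ and a free part $\Gamma_N$. Both have positive
measure and are resolved by the meshes below. We set
\[
  V:=\{v\in H^1(\Omega)^d: v|_{\Gamma_D}=0\},\qquad
  Q_T:=L^2(\Omega),\qquad Q:=H^1_0(\Omega).
\]
The $H^k(\Omega)$ norm is $\|\cdot\|_k$, the $L^2(\Omega)$ product is
$(\cdot,\cdot)$, and $\|g\|_{-1}:=\sup_{0\ne q\in Q}(g,q)/\|\nabla q\|_0$.
Bochner spaces on $(0,T)$ are written as $L^2_tH^k_x$, $H^1_tL^2_x$, and so
on. The norm $\|\cdot\|$ without subscript and the product
$\langle\cdot,\cdot\rangle$ are those of $L^2_tL^2_x$. A dot is a time
derivative. On $\XX:=V\times Q_T\times L^2(\Omega)$ we use the norm
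\[
  |X|^2:=\|u\|_1^2+\|p_T\|_0^2+\|p\|_0^2,\qquad X=(u,p_T,p).
\]

The numbers $\mu,\alpha,\lambda_0>0$ are fixed. The constant coefficients
$\lambda\ge\lambda_0$, $s_0\ge0$ and $\kappa>0$ may vary, and
\[
  \sigma:=s_0+\alpha^2/\lambda,\qquad \beta:=\alpha/\lambda .
\]
We distinguish two kinds of constants.
\begin{itemize}
\item The constants $C$ and $c_0$ depend only on $\Omega$, $\Gamma_D$, $\mu$,
$\alpha$, $\lambda_0$, the shape regularity of the mesh and the discrete
inf-sup constant. For example, $\beta\le C\min\{1,\sigma\}$.
\item The constant hidden in $\lesssim$ may also depend on $\kappa$, $T$, the
weights $\gamma,\alpha_u,\alpha_p$ of the cost functional, and an
\emph{upper} bound $s^*$ for $s_0$. For example, $\sigma\lesssim1$.
\end{itemize}

\subsection{The total pressure system}

The displacement $u$, total pressure $p_T$ and fluid pressure $p$ satisfy
\begin{gather*}
  -\dive\bigl(2\mu\varepsilon(u)-p_T\mathbb I\bigr)=F,\qquad
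  p_T=\alpha p-\lambda\dive u,\\
  \partial_t(s_0p+\alpha\dive u)-\kappa\Delta p=g,
\end{gather*}
where $\varepsilon(u)$ is the symmetric gradient. The displacement vanishes
on $\Gamma_D$, the traction on $\Gamma_N$, and $p$ on $\partial\Omega$. The
fluid content $s_0p+\alpha\dive u$ equals
\begin{equation}
  \label{eq:zeta}
  \zeta(X):=\sigma p-\beta p_T,\qquad\text{and}\qquad
  \|\zeta(X)\|_0\le C\sigma|X| .
\end{equation}
On $V\times Q_T$ define the symmetric form
\[
  \cB((w,r),(v,\phi)):=2\mu(\varepsilon(w),\varepsilon(v))-(r,\dive v)
  -(\phi,\dive w)-\lambda^{-1}(r,\phi).
\]
As in \cite{Lee}, we differentiate the mechanical equations and put
$f=\dot F$. Given $f,g\in L^2_tL^2_x$ and
$X_0=(u_0,p_{T,0},p_0)\in V\times Q_T\times Q$, we seek $X\in H^1_t\XX$ with
$p\in L^2_tQ$ and $X(0)=X_0$ such that, for almost every $t$,
\begin{subequations}
\label{eq:state}
\begin{align}
  \cB((\dot u,\dot p_T),(v,\phi))+\beta(\dot p,\phi)&=(f,v)
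   &&\forall (v,\phi)\in V\times Q_T,\label{eq:state1}\\
  (\zeta(\dot X),q)+\kappa(\nabla p,\nabla q)&=(g,q)
   &&\forall q\in Q.\label{eq:state2}
\end{align}
\end{subequations}

\subsection{Mechanical Schur complement and well-posedness}

Since $|\Gamma_N|>0$, the divergence maps $V$ onto $L^2(\Omega)$. By Korn's
inequality and the theory of perturbed saddle point problems \cite{BBF},
$\cB$ is bounded and inf-sup stable uniformly for
$\lambda^{-1}\in[0,\lambda_0^{-1}]$. For $F\in L^2(\Omega)^d$ and
$g\in L^2(\Omega)$, let $\cK(F,g)\in V\times Q_T$ be defined by
\begin{equation}
  \label{eq:K}
  \cB(\cK(F,g),(v,\phi))=(F,v)-(g,\phi)\qquad\forall(v,\phi)\in V\times Q_T.
\end{equation}
The norm of $\cK$ is at most $C$. For $q\in L^2(\Omega)$ put
\[
  (\cU q,\cP q):=\cK(0,\beta q),\qquad Mq:=\sigma q-\beta\cP q,
\]
and let $\cU^*$ be the adjoint of $\cU:L^2(\Omega)\to L^2(\Omega)^d$. The
operator $M$ is the effective mass. Its lower bound in the next lemma is due
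to \cite{Lee}; we also need the matching upper bounds.

\begin{lemma}
\label{lem:mass}
The operator $M$ is self-adjoint, and
\begin{equation}
  \label{eq:mass}
  c_0\sigma\|q\|_0^2\le(Mq,q)\le\sigma\|q\|_0^2,\qquad
  \|\cU q\|_1+\|\cP q\|_0\le C\beta\|q\|_0 .
\end{equation}
If $(w,r)=\cK(F,0)$, then $\cU^*F=-\beta r$. In particular,
$\|\cU^*F\|_0\le C\sigma\|F\|_0$.
\end{lemma}

\begin{proof}
Self-adjointness follows from
$-\beta(q,\cP q')=\cB(\cK(0,\beta q),\cK(0,\beta q'))$. The symmetry of $\cB$
likewise gives $(F,\cU q)=-\beta(q,r)$. The bounds on $\cU$ and $\cP$ follow
from that on $\cK$. Let $a:=2\mu\|\varepsilon(\cU q)\|_0^2$. Testing with
$(\cU q,-\cP q)$ shows that
$\beta(q,\cP q)=a+\lambda^{-1}\|\cP q\|_0^2\ge0$. This gives the upper bound
for $M$ and the identity
\[
  (Mq,q)=s_0\|q\|_0^2+\lambda^{-1}\|\alpha q-\cP q\|_0^2+a .
\]
The inf-sup condition for the divergence gives $\|\cP q\|_0^2\le Ca$. Hence
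\[
  \alpha^2\|q\|_0^2\le(\lambda+C)
  \bigl(\lambda^{-1}\|\alpha q-\cP q\|_0^2+a\bigr),
\]
and we can take $c_0=\lambda_0/(\lambda_0+C)$.
\end{proof}

Let $A:=-\kappa\Delta$ with $D(A):=\{q\in Q:\Delta q\in L^2(\Omega)\}$. By
Lemma~\ref{lem:mass}, system \eqref{eq:state} is equivalent to
\begin{equation}
  \label{eq:reduced}
  (\dot u,\dot p_T)=\cK(f,\beta\dot p),\qquad M\dot p+Ap=g-\cU^*f .
\end{equation}
The operator $M^{-1}A$ is self-adjoint and positive for the product
$(M\cdot,\cdot)$, with form domain $Q$. So \eqref{eq:state} has a unique
solution, and $Ap\in L^2_tL^2_x$. We write $y=Sg$ for the solution of
$M\dot y+Ay=g$, $y(0)=0$. Testing with $\dot y$ and using \eqref{eq:mass}
gives
\begin{equation}
  \label{eq:maxreg}
  \sigma\|\dot y\|+\|Ay\|\le C\|g\|,
\end{equation}
also for $T=\infty$. The adjoint $S^*$ in $L^2_tL^2_x$ is obtained from $S$
by the reflection $t\mapsto T-t$.

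\section{Optimal control problem}
\label{sec:ocp}

Fix real numbers $l<L$, weights $\alpha_u,\alpha_p\ge0$ and $\gamma>0$, and
targets $u_C,p_C\in L^2_tL^2_x$. We minimize
\begin{equation}
  \label{eq:J}
  J(X,m):=\frac{\alpha_u}2\|u-u_C\|^2+\frac{\alpha_p}2\|p-p_C\|^2
  +\frac\gamma2\|m\|^2
\end{equation}
over $\cM_{ad}:=\{m\in L^2_tL^2_x:l\le m\le L\}$, where $X$ solves
\eqref{eq:state} with $g=m$. Adding $e$ to the control adds $(\cU Se,Se)$ to
$(u,p)$. The reduced functional is therefore continuous and strongly convex,
and it has a unique minimizer $\wh m$. Let $\wh X=(\wh u,\wh p_T,\wh p)$ be
its state, and put
\begin{equation}
  \label{eq:adjoint}
  \wh q:=S^*\bigl(\alpha_p(\wh p-p_C)+\alpha_u\cU^*(\wh u-u_C)\bigr).
\end{equation}
The minimizer is characterized by
\begin{equation}
  \label{eq:VI}
  \langle\gamma\wh m+\wh q,m-\wh m\rangle\ge0\qquad\forall m\in\cM_{ad},
\end{equation}
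or equivalently by
\begin{equation}
  \label{eq:proj}
  \wh m=\max\{l,\min\{L,-\wh q/\gamma\}\}.
\end{equation}

The full adjoint $\wh X^*$ is defined by requiring that its reflection in
time solve \eqref{eq:state} with zero initial value and with the reflections
of
\begin{equation}
  \label{eq:adjdata}
  f^*:=-\alpha_u(\wh u-u_C),\qquad g^*:=\alpha_p(\wh p-p_C)
\end{equation}
as data. By \eqref{eq:reduced}, its third component is $\wh q$. It is the
adjoint of \cite{Lee} up to the sign of the first two components.

\section{Finite element discretization and discrete control problem}
\label{sec:fem}

\subsection{Discrete spaces and operators}

Let $\mathcal T_h$ be a shape-regular simplicial mesh with largest diameter
$h$. Let $V_h\times Q_{T,h}\subset V\times Q_T$ be the Taylor--Hood pair
$\mathbb P_2/\mathbb P_1$, and let $Q_h:=Q_{T,h}\cap Q$. As in \cite{Lee}, we
assume the discrete inf-sup condition
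\[
  \|\phi_h\|_0\le C\sup_{0\ne v_h\in V_h}
  \frac{(\phi_h,\dive v_h)}{\|v_h\|_1}\qquad\forall\phi_h\in Q_{T,h}.
\]
Then $\cB$ is uniformly inf-sup stable on $V_h\times Q_{T,h}$. We write
$\dist_h(w,r)$ for the distance in $V\times Q_T$ from $(w,r)$ to this space.
Scott--Zhang interpolation gives $\dist_h(w,r)\le Ch(\|w\|_2+\|r\|_1)$.

Let $\cK_h$ be the Galerkin approximation of $\cK$. Let $P_h$ and $R_h$ be
the $L^2$ and Ritz projections onto $Q_h$, and let $A_h$ be the Galerkin
version of $A$ on $Q_h$. Thus $A_hR_h=P_hA$ on $D(A)$. Define
\[
  (\cU_hq,\cP_hq):=\cK_h(0,\beta q),\quad
  \cE_hq:=(\cU_hq,\cP_hq,q),\quad
  M_hq_h:=P_h\zeta(\cE_hq_h)
\]
for $q\in L^2(\Omega)$ and $q_h\in Q_h$. Lemma~\ref{lem:mass} and its proof
remain valid for $\cK_h$, $\cU_h$, $\cP_h$ and $M_h$. In particular,
$|\cE_hq|\le C\|q\|_0$. The semidiscrete solution $y=S_hg$ is defined by
$M_h\dot y+A_hy=P_hg$, $y(0)=0$. It satisfies \eqref{eq:maxreg} with $A_h$ in
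place of $A$.

\subsection{Time stepping and stability}

Let $0=t_0<\dots<t_N=T$ be any grid. Put $I_k:=(t_{k-1},t_k]$,
$\tau_k:=t_k-t_{k-1}$ and $\tau:=\max_k\tau_k$. A sequence $(v^k)$ is
identified with the function equal to $v^k$ on $I_k$, and
$d_tv^k:=(v^k-v^{k-1})/\tau_k$. The mean of a function $v$ over $I_k$ is
$\bar v^k$. The piecewise constant functions with values $\bar v^k$ and
$v(t_k)$ are $\Pi_\tau v$ and $\cI v$. We have
\begin{equation}
  \label{eq:timeint}
  \|v-\Pi_\tau v\|^2+\|\Pi_\tau v-\cI v\|^2=\|v-\cI v\|^2
  \le\tau^2\|\dot v\|^2,
\end{equation}
and likewise for functions with values in any Hilbert space.

Given $X_h^0\in V_h\times Q_{T,h}\times Q_h$, the discrete state
$X_h^k=(u_h^k,p_{T,h}^k,p_h^k)$ lies in the same space and solves
\begin{subequations}
\label{eq:scheme}
\begin{align}
  \cB(d_t(u_h,p_{T,h})^k,(v_h,\phi_h))+\beta(d_tp_h^k,\phi_h)
    &=(\bar f^k,v_h),\label{eq:scheme1}\\
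  (\zeta(d_tX_h^k),q_h)+\kappa(\nabla p_h^k,\nabla q_h)
    &=(\bar g^k,q_h)\label{eq:scheme2}
\end{align}
\end{subequations}
for all discrete test functions and $1\le k\le N$. We denote it by $X_h(g)$.
On equidistant grids this is the scheme of \cite{Lee}. It is equivalent to
\begin{equation}
  \label{eq:reducedh}
  \begin{aligned}
  d_t(u_h,p_{T,h})^k&=\cK_h(\bar f^k,\beta d_tp_h^k),\\
  M_hd_tp_h^k+A_hp_h^k&=P_h(\bar g^k-\cU_h^*\bar f^k),
  \end{aligned}
\end{equation}
and so it is uniquely solvable. We write $Y=S_{h\tau}g$ for the solution of
$M_hd_tY^k+A_hY^k=P_h\bar g^k$, $Y^0=0$. By summation by parts,
$S_{h\tau}^*$ is the same scheme run backward on the reflected grid.

\begin{lemma}[Discrete stability]
\label{lem:stab}
Let $Y=S_{h\tau}g$ and $G(t):=\int_0^tg\,ds$. Then
\begin{align}
  c_0\sigma\|Y\|&\le\|\cI G\|,\label{eq:stab1}\\
  \kappa\|Y\|&\le C\|g\|_{L^2_tH^{-1}_x},\label{eq:stab2}\\
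  (\sigma/T+\kappa)\|Y\|&\le C\|g\|.\label{eq:stab3}
\end{align}
\end{lemma}

\begin{proof}
Put $W^k:=\sum_{j=1}^k\tau_jY^j$ and $W^0:=0$. Summing the scheme gives
$M_hY^k+A_hW^k=P_hG(t_k)$. Test with $\tau_kY^k=W^k-W^{k-1}$ and sum over
$k$. The diffusion terms add up to at least $\frac12(A_hW^N,W^N)\ge0$, which
proves \eqref{eq:stab1}. Testing the scheme itself with $\tau_kY^k$ gives
$\kappa\|\nabla Y\|^2\le\langle g,Y\rangle$, and hence \eqref{eq:stab2}. The
last bound follows from the first two and $\|\cI G\|\le T\|g\|$.
\end{proof}

Working with the time-integrated equation is a classical device; compare
\cite{Baker}. An $L^2_tL^2_x$ bound for the pressure, weighted by the
effective storage, is also part of the forward theory in \cite{KZ}.

\subsection{Discrete optimality system}

We treat two discretizations of the control together. For the piecewise
constant controls of \cite{Lee}, let $\Pi_h$ be the elementwise mean and put
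$\iota:=1$. For the variational discretization of Hinze \cite{Hinze}, let
$\Pi_h$ be the identity and put $\iota:=0$. In both cases
\begin{equation}
  \label{eq:Pih}
  \|v-\Pi_hv\|_0\le C\iota h\|\nabla v\|_0,\qquad
  \|v-\Pi_hv\|_{-1}\le C\iota h\|v\|_0 .
\end{equation}
The operator $\Pi:=\Pi_\tau\Pi_h$ is an orthogonal projection, and
$\cM_{ad}^h:=\Pi\cM_{ad}\subset\cM_{ad}$.

Let $\wh m_h$ be the unique minimizer of $J(X_h(m_h),m_h)$ over
$\cM_{ad}^h$, and let $\wh X_h:=X_h(\wh m_h)$. Averaging the targets in time,
as in \cite{Lee}, changes this functional only by a constant. With
\[
  \wh q_h:=S_{h\tau}^*\bigl(\alpha_p(\wh p_h-p_C)
  +\alpha_u\cU_h^*(\wh u_h-u_C)\bigr),
\]
the optimality condition is
\begin{equation}
  \label{eq:VIh}
  \langle\gamma\wh m_h+\wh q_h,m_h-\wh m_h\rangle\ge0
  \qquad\forall m_h\in\cM_{ad}^h .
\end{equation}

\section{A priori error analysis}
\label{sec:error}

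\subsection{Auxiliary discrete solutions}

Define
\[
  \wt X=(\wt u,\wt p_T,\wt p):=X_h(\Pi\wh m),\qquad
  \wt q:=S_{h\tau}^*(g^*-\cU_h^*f^*),
\]
with the exact adjoint data \eqref{eq:adjdata}. Then
\begin{equation}
  \label{eq:diff}
  \wt X-\wh X_h=\cE_hS_{h\tau}\Pi(\wh m-\wh m_h).
\end{equation}
Put $\cO X:=(\alpha_u^{1/2}u,\alpha_p^{1/2}p)$. The next lemma is the usual
comparison of variational inequalities, see \cite{Hinze,MV}. It is arranged
so that no norm of a solution operator appears.

\begin{lemma}
\label{lem:basic}
We have
\[
  \gamma\|\wh m-\wh m_h\|^2+\|\cO(\wh X-\wh X_h)\|^2
  \le\gamma^{-1}\bigl(\|\wh q-\wt q\|+\|\wh q-\Pi_h\wh q\|\bigr)^2
  +\|\cO(\wh X-\wt X)\|^2 .
\]
\end{lemma}

\begin{proof}
Let $e:=\wh m-\wh m_h$. Add \eqref{eq:VI} with $m=\wh m_h$ to \eqref{eq:VIh}
with $m_h=\Pi\wh m$. Since
$\langle\wh m_h,\Pi e\rangle=\langle\wh m_h,e\rangle$ and
$\Pi\wt q=\Pi_h\wt q$, this gives
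\[
  \gamma\|e\|^2\le\langle\Pi_h\wt q-\wh q,e\rangle
  +\langle\wh q_h-\wt q,\Pi e\rangle .
\]
By \eqref{eq:diff}, the last term equals
\[
  \langle\cO(\wh X_h-\wh X),\cO(\wt X-\wh X_h)\rangle
  \le\tfrac12\|\cO(\wh X-\wt X)\|^2-\tfrac12\|\cO(\wh X-\wh X_h)\|^2 .
\]
For the other term use Young's inequality and
$\|\Pi_h\wt q-\wh q\|\le\|\wt q-\wh q\|+\|\Pi_h\wh q-\wh q\|$.
\end{proof}

\subsection{Estimates for regular solutions}

For $X=(u,p_T,p)$ set
\[
  \cR(X):=\|u\|_{L^2_tH^2_x}+\|p_T\|_{L^2_tH^1_x}+\|p\|_{L^2_tH^2_x}
  +\|\dot X\|_{L^2_t\XX}.
\]
Assumption~R of \cite{Lee} states that $\cR(\wh X)$ and $\cR(\wh X^*)$ are
bounded.

\begin{lemma}[Error for a fixed source]
\label{lem:fixed}
Let $X$ solve \eqref{eq:state} with $\cR(X)<\infty$. Then
\[
  \|X-X_h(g)\|_{L^2_t\XX}\le C(h+\tau)\cR(X)+CT^{1/2}|X_0-X_h^0| .
\]
\end{lemma}

\begin{proof}
We compare $X_h=X_h(g)$ with a projection that uses cell means for the fluid
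pressure and nodal values for the mechanics. Put $y^0:=p_h^0$ and
$y^k:=R_h\bar p^k$ for $k\ge1$. For $k\ge0$ define
$(w^k,r^k)\in V_h\times Q_{T,h}$ by
\begin{equation}
  \label{eq:projY}
  \cB\bigl((w^k,r^k)-(u,p_T)(t_k),(v_h,\phi_h)\bigr)
  +\beta(y^k-p(t_k),\phi_h)=0
\end{equation}
for all $(v_h,\phi_h)$. Let $Y^k:=(w^k,r^k,y^k)$ and $D^k:=Y^k-X(t_k)$. By
the discrete stability of $\cB$,
\[
  |D^k|\le C\bigl(\dist_h(u(t_k),p_T(t_k))+\|y^k-p(t_k)\|_0\bigr).
\]
Therefore $|D^0|\le C|X_0-X_h^0|$. For $k\ge1$ we use the first-order
$H^1$ estimate for $R_h$ and obtain
\[
  |D^k|\le C|X(t_k)-\bar X^k|
  +Ch\bigl(\|\bar u^k\|_2+\|\bar p_T^k\|_1+\|\bar p^k\|_2\bigr).
\]
By \eqref{eq:timeint}, $\|D\|_{L^2_t\XX}\le C(h+\tau)\cR(X)$.

Integrating \eqref{eq:state1} over $I_k$ and using \eqref{eq:projY} shows
that $Y$ satisfies \eqref{eq:scheme1} exactly. With $\xi^k:=y^k-p_h^k$, so
that $\xi^0=0$, it follows that
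\begin{equation}
  \label{eq:YX}
  Y^k-X_h^k=Y^0-X_h^0+\cE_h\xi^k .
\end{equation}
Now average \eqref{eq:state2} over $I_k$ and subtract \eqref{eq:scheme2}. The
diffusion term leaves no residual, by the choice of $y^k$. Using
\eqref{eq:YX}, we find
\[
  M_hd_t\xi^k+A_h\xi^k=P_hd_t\zeta(D)^k .
\]
Hence \eqref{eq:stab1} and \eqref{eq:zeta} give
\[
  c_0\sigma\|\xi\|\le\|\zeta(D-D^0)\|
  \le C\sigma\bigl(\|D\|_{L^2_t\XX}+T^{1/2}|D^0|\bigr),
\]
and the factor $\sigma$ cancels. The lemma follows from \eqref{eq:YX},
\eqref{eq:timeint} and the splitting $X-X_h=(X-\cI X)-D+(Y-X_h)$.
\end{proof}

Estimating the effect of $\Pi$ through \eqref{eq:stab3} would cost a factor
$(\sigma/T+\kappa)^{-1}$. We avoid it by expressing the source through the
state.

\begin{lemma}[Projection of the source]
\label{lem:source}
Let $X$ be as in Lemma~\ref{lem:fixed}, with $p_{T,0}\in H^1(\Omega)$. Then
\[
  \|X_h(g)-X_h(\Pi g)\|_{L^2_t\XX}
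  \le C(h+\tau)\cR(X)+ChT^{1/2}\bigl(\|p_0\|_1+\|p_{T,0}\|_1\bigr).
\]
\end{lemma}

\begin{proof}
The difference equals $\cE_hS_{h\tau}(I-\Pi_h)g$, and
$g=\partial_t\zeta(X)+Ap$. By \eqref{eq:stab2} and \eqref{eq:Pih},
\[
  \|S_{h\tau}(I-\Pi_h)Ap\|\le C\kappa^{-1}h\|Ap\|\le Ch\cR(X).
\]
By \eqref{eq:stab1},
\[
  c_0\sigma\|S_{h\tau}(I-\Pi_h)\partial_t\zeta(X)\|
  \le\|\zeta(\cI X-X)\|+\|(I-\Pi_h)\zeta(X-X_0)\| .
\]
The first term on the right is at most $C\sigma\tau\cR(X)$. The second is at
most $C\sigma h(\|\nabla(p-p_0)\|+\|\nabla(p_T-p_{T,0})\|)$. Dividing by
$\sigma$ finishes the proof.
\end{proof}

\begin{theorem}
\label{thm:A}
Let $s_0\ge0$, $\lambda\ge\lambda_0$ and $\kappa>0$, and let the time grid be
arbitrary. Assume that $|X_0-X_h^0|\le C_{\rm init}h$ and that
\begin{align*}
  R&:=\cR(\wh X)+T^{1/2}\bigl(C_{\rm init}+\|p_0\|_1+\|p_{T,0}\|_1\bigr),\\
  E&:=(\alpha_u+\alpha_p)^{1/2}R+\gamma^{-1/2}\cR(\wh X^*)
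\end{align*}
are finite. Then
\begin{equation}
  \label{eq:A1}
  \gamma^{1/2}\|\wh m-\wh m_h\|+\alpha_u^{1/2}\|\wh u-\wh u_h\|
  +\alpha_p^{1/2}\|\wh p-\wh p_h\|\le C(h+\tau)E
\end{equation}
and
\begin{equation}
  \label{eq:A2}
  \|\wh X-\wh X_h\|_{L^2_t\XX}\le C(h+\tau)
  \Bigl(R+\frac{E}{\alpha_p^{1/2}+\gamma^{1/2}(\sigma/T+\kappa)}\Bigr).
\end{equation}
The constant $C$ does not depend on $s_0$, $\lambda$, $\kappa$, $T$, the
weights in $J$ or the control bounds.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:fixed} and~\ref{lem:source} give
$\|\wh X-\wt X\|_{L^2_t\XX}\le C(h+\tau)R$. Lemma~\ref{lem:fixed} also
applies to the reflected adjoint on the reflected grid, with zero initial
error. Together with \eqref{eq:Pih}, it gives
\[
  \|\wh q-\wt q\|+\|\wh q-\Pi_h\wh q\|\le C(h+\tau)\cR(\wh X^*).
\]
Now \eqref{eq:A1} follows from Lemma~\ref{lem:basic}.

By \eqref{eq:diff}, $\|\wt X-\wh X_h\|_{L^2_t\XX}\le C\|\wt p-\wh p_h\|$.
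The triangle inequality and \eqref{eq:stab3} give, respectively,
\[
  \|\wt p-\wh p_h\|\le\|\wt p-\wh p\|+\|\wh p-\wh p_h\|,\qquad
  (\sigma/T+\kappa)\|\wt p-\wh p_h\|\le C\|\wh m-\wh m_h\| .
\]
Multiply these by $\alpha_p^{1/2}$ and $\gamma^{1/2}$, add them, and use
\eqref{eq:A1}. This proves \eqref{eq:A2}.
\end{proof}

\begin{rmk}
\label{rmk:compare}
Theorem~\ref{thm:A} contains Theorems~5.12 and~5.14 of \cite{Lee}. Indeed,
$\wh p_T(t)-p_{T,0}$ is the second component of
$\cK(\int_0^tf\,ds,\beta(\wh p(t)-p_0))$. So the mechanical regularity used
there and Assumption~R together bound $\|p_{T,0}\|_1$. Moreover, the left
side of \eqref{eq:A2} dominates the error against cell means that is
estimated in \cite{Lee}. For the manufactured solutions of
\cite[Section~6]{Lee}, $R$ and $E$ are bounded uniformly for $s_0\in[0,1]$
and $\lambda\ge1$. The theorem thus gives the uniform first-order bound
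suggested by those experiments.
\end{rmk}

\subsection{Fixed-source estimates in terms of the data}

For typical data $\cR(\wh X^*)$ does not stay bounded as $\sigma\to0$; see
Theorem~\ref{thm:C}. Corner singularities can also make it infinite. From now
on we make no assumption on the solution. We fix $\kappa$ and let
$0\le s_0\le s^*$.

We measure the quality of the mesh by the smallest number $\eta_h\ge h$ such
that
\begin{equation}
  \label{eq:eta}
  \begin{aligned}
  \|\nabla(w-R_hw)\|_0&\le\eta_h\|\Delta w\|_0,\\
  \dist_h(\cK(F,g))&\le\eta_h\bigl(\|F\|_0+\|\nabla g\|_0\bigr)
  \end{aligned}
\end{equation}
for all $w\in D(A)$, $F\in L^2(\Omega)^d$, $g\in Q$ and
$\lambda\ge\lambda_0$. The quality of the time grid is measured by
\begin{equation}
  \label{eq:Theta}
  \Theta:=\max_{1\le k\le N}
  \frac{\tau_k}{\bigl(\sigma+\min\{t_k,T-t_{k-1}\}\bigr)^{1/2}} .
\end{equation}
Note that $\tau\lesssim\Theta$. For $v\in H^1_tL^2_x$ we use the layer norm
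\[
  \|v\|_\sigma:=\|v\|_{L^\infty_tL^2_x}+\|\rho^{1/2}\dot v\|,\qquad
  \rho(t):=\sigma+\min\{t,T-t\}.
\]
Both $\Theta$ and $\|\cdot\|_\sigma$ are invariant under reflection in time.
Lemma~\ref{lem:weighted} in the appendix shows that
\begin{equation}
  \label{eq:Shlayer}
  \|S_hg\|_\sigma\lesssim\|g\|_\sigma,\qquad
  \|S_hg\|_\sigma\lesssim\sigma^{-1}\|g\| .
\end{equation}

\begin{lemma}[Quadratic consistency of the mechanics]
\label{lem:quad}
Let $F\in L^2(\Omega)^d$, $g\in Q$ and $(w,r):=(\cK-\cK_h)(F,g)$. Let also
$q_h,z_h\in Q_h$. Then
\begin{align}
  \|w\|_0+\eta_h(\|w\|_1+\|r\|_0)
   &\le C\eta_h^2(\|F\|_0+\|\nabla g\|_0),\label{eq:quad1}\\
  \|(\cU^*-\cU_h^*)F\|_{-1}&\le C\eta_h^2\|F\|_0,\label{eq:quad2}\\
  |(Mq_h-M_hq_h,z_h)|
   &\le C\sigma\eta_h^2\|\nabla q_h\|_0\|\nabla z_h\|_0.\label{eq:quad3}
\end{align}
\end{lemma}

\begin{proof}
The bound on $\|w\|_1+\|r\|_0$ is quasi-optimality combined with
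\eqref{eq:eta}. For a second pair $(F',g')\in L^2(\Omega)^d\times Q$,
symmetry and Galerkin orthogonality give
\begin{align*}
  |(F',w)-(g',r)|&=\bigl|\cB\bigl((\cK-\cK_h)(F',g'),(w,r)\bigr)\bigr|\\
  &\le C\eta_h^2(\|F\|_0+\|\nabla g\|_0)(\|F'\|_0+\|\nabla g'\|_0).
\end{align*}
The choice $(F',g')=(w,0)$ completes \eqref{eq:quad1}. In particular,
$\|(\cU-\cU_h)q\|_0\le C\eta_h^2\|\nabla q\|_0$ for $q\in Q$, and
\eqref{eq:quad2} follows by duality. For \eqref{eq:quad3} take $F=F'=0$,
$g=\beta q_h$ and $g'=\beta z_h$, and use $\beta^2\le\sigma/\lambda_0$.
\end{proof}

The bound \eqref{eq:quad3} needs a gradient on both arguments, whereas the
mass operator acts on a time derivative that is only in $L^2$. We resolve
this by a Fourier transform, which places half of the time derivative on the
solution and half on the dual solution. Reducing parabolic error estimates to
resolvent estimates is a standard technique; see \cite{Thomee}.

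\begin{lemma}[Spatial error]
\label{lem:space}
For every $g\in L^2_tL^2_x$,
\[
  \|Sg-S_hg\|\le C\kappa^{-1}\eta_h^2\|g\| .
\]
\end{lemma}

\begin{proof}
Extend $g$ by zero, solve both equations on $(0,\infty)$, and extend the
solutions by zero to $t<0$. By \eqref{eq:maxreg} they belong to
$H^1(\mathbb R;L^2(\Omega))$. By Plancherel's theorem it suffices to prove
$\|w-w_h\|_0\le C\kappa^{-1}\eta_h^2\|G\|_0$ for all $\omega\in\mathbb R$ and
all complex-valued $G\in L^2(\Omega)$, where
\[
  (i\omega M+A)w=G,\qquad(i\omega M_h+A_h)w_h=P_hG .
\]
Test the first equation with $w$. The imaginary and real parts show that both
$c_0|\omega|\sigma\|w\|_0^2$ and $\kappa\|\nabla w\|_0^2$ are at most
$\|G\|_0\|w\|_0$. Consequently
\begin{equation}
  \label{eq:resolvent}
  |\omega|\sigma\|w\|_0+(\kappa|\omega|\sigma)^{1/2}\|\nabla w\|_0
  +\|Aw\|_0\le C\|G\|_0 .
\end{equation}
The discrete problem obeys the same bounds. The Aubin--Nitsche argument and
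\eqref{eq:eta} give
\[
  \|w-R_hw\|_0\le\eta_h^2\|\Delta w\|_0\le C\kappa^{-1}\eta_h^2\|G\|_0 .
\]

The function $\xi:=R_hw-w_h$ satisfies
$(i\omega M_h+A_h)\xi=i\omega(M_hR_hw-P_hMw)$. Let $z_h\in Q_h$ solve
$(-i\omega M_h+A_h)z_h=\xi$. By \eqref{eq:quad3} and \eqref{eq:mass},
\begin{align*}
  \|\xi\|_0^2
  &=i\omega\bigl((M_h-M)R_hw,z_h\bigr)+i\omega\bigl(M(R_hw-w),z_h\bigr)\\
  &\le C|\omega|\sigma\eta_h^2\|\nabla w\|_0\|\nabla z_h\|_0
     +|\omega|\sigma\|w-R_hw\|_0\|z_h\|_0 .
\end{align*}
By \eqref{eq:resolvent} for $w$ and for $z_h$, both terms are at most
$C\kappa^{-1}\eta_h^2\|G\|_0\|\xi\|_0$.
\end{proof}

\begin{lemma}[Temporal error]
\label{lem:time}
For $v\in H^1_tL^2_x$ and $g\in L^2_tL^2_x$,
\[
  \|v-\cI v\|\le C\Theta\|v\|_\sigma,\qquad
  \|S_hg-S_{h\tau}g\|\le C\Theta\|S_hg\|_\sigma .
\]
\end{lemma}

\begin{proof}
Let $a_k:=\sigma+\min\{t_{k-1},T-t_k\}$. Then $\rho\ge a_k$ on $I_k$, and
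$\tau_k^2\le\Theta^2(a_k+\tau_k)$. If $\tau_k\le a_k$, then
\[
  \int_{I_k}\|v-\cI v\|_0^2\,dt\le\tau_k^2\int_{I_k}\|\dot v\|_0^2\,dt
  \le2\Theta^2\int_{I_k}\rho\|\dot v\|_0^2\,dt .
\]
If $\tau_k>a_k$, then $\tau_k\le2\Theta^2$, and every point of $I_k$ is
within distance $a_k+\tau_k\le4\Theta^2$ of $\{0,T\}$. These intervals have
total length at most $8\Theta^2$. So they contribute at most
$32\Theta^2\|v\|_{L^\infty_tL^2_x}^2$, and the first bound follows.

Let $y:=S_hg$ and $\xi:=\Pi_\tau y-S_{h\tau}g$. Averaging the semidiscrete
equation over $I_k$ gives
\[
  M_hd_t\xi^k+A_h\xi^k=d_t\theta^k,\qquad
  \theta^k:=M_h(\bar y^k-y(t_k)),\qquad\xi^0=\theta^0=0 .
\]
By \eqref{eq:stab1},
$c_0\sigma\|\xi\|\le\|\theta\|\le\sigma\|\Pi_\tau y-\cI y\|$. Hence
$\|y-S_{h\tau}g\|\le C\|y-\cI y\|$ by \eqref{eq:timeint}, and we apply the
first bound.
\end{proof}

\begin{lemma}
\label{lem:fixeddata}
Let $g=g^a+g^b$ with $g^a\in H^1_tL^2_x$ and $g^b\in L^2_tL^2_x$, and let
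$f\in L^2_tL^2_x$. Then
\[
  \|S(g-\cU^*f)-S_{h\tau}(g-\cU_h^*f)\|\lesssim(\eta_h^2+\Theta)
  \bigl(\|g^a\|_\sigma+\sigma^{-1}\|g^b\|+\|f\|\bigr).
\]
\end{lemma}

\begin{proof}
With $G:=g-\cU^*f$, the difference is
\[
  (S-S_h)G+(S_h-S_{h\tau})G+S_{h\tau}(\cU_h^*-\cU^*)f .
\]
Since $\|\cU^*f\|\le C\sigma\|f\|$, the bounds \eqref{eq:Shlayer} give
\[
  \|G\|+\|S_hG\|_\sigma\lesssim\|g^a\|_\sigma+\sigma^{-1}\|g^b\|+\|f\| .
\]
Use Lemmas~\ref{lem:space} and~\ref{lem:time} for the first two terms, and
\eqref{eq:stab2} with \eqref{eq:quad2} for the third.
\end{proof}

\subsection{Main error estimate in terms of the data}

\mbox{}\par\smallskip
\noindent\textbf{Data assumption (Assumption~D).}
We have $f=\dot F$ with $F\in H^1_tL^2_x$, and $p_0\in D(A)$. The initial
values are compatible:
\[
  (u_0,p_{T,0})=\cK(F(0),\beta p_0),\qquad p_h^0=R_hp_0,\qquad
  (u_h^0,p_{T,h}^0)=\cK_h(F(0),\beta p_h^0).
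\]
We choose any splitting $p_C=p_C^a+p_C^b$ with $p_C^a\in H^1_tL^2_x$, and put
\[
  \cD:=|l|+|L|+\|F\|_{H^1_tL^2_x}+\|\Delta p_0\|_0+\|u_C\|
  +\|p_C^a\|_{H^1_tL^2_x}+\sigma^{-1}\|p_C^b\| .
\]

If $p_C\in H^1_tL^2_x$, we take $p_C^b=0$, and then $\cD$ does not depend on
$s_0$ or $\lambda$. If $\sigma$ is bounded below, we may take $p_C^a=0$.
Integrating the first equations of \eqref{eq:reduced} and
\eqref{eq:reducedh} shows that, for every control,
\begin{equation}
  \label{eq:integrated}
  (u,p_T)=\cK(F,\beta p),\qquad(u_h,p_{T,h})=\cK_h(\cI F,\beta p_h).
\end{equation}
Proposition~\ref{prop:reg} in the appendix gives
\begin{equation}
  \label{eq:reg}
  \|\wh m\|_\sigma+\|\wh p\|_\sigma+\|\wh q\|_\sigma
  +\|\nabla\wh p\|+\|\nabla\wh q\|+\|\wh u\|\lesssim\cD .
\end{equation}

\begin{theorem}
\label{thm:B}
Let Assumption~D hold. For all $0\le s_0\le s^*$, all $\lambda\ge\lambda_0$
and every time grid,
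\begin{align}
  \|\wh m-\wh m_h\|+\|\wh p-\wh p_h\|+\|\wh u-\wh u_h\|
   &\lesssim(\iota h+\eta_h^2+\Theta)\,\cD,\label{eq:B1}\\
  \|\wh u-\wh u_h\|_{L^2_tH^1_x}+\|\wh p_T-\wh p_{T,h}\|
   &\lesssim(\eta_h+\Theta)\,\cD.\label{eq:B2}
\end{align}
Here $\iota=1$ for piecewise constant controls and $\iota=0$ for the
variational discretization. The hidden constants may depend on $\kappa$, but
not on $s_0$, $\lambda$, $h$ or the time grid.
\end{theorem}

\begin{proof}
Let $\epsilon:=(\iota h+\eta_h^2+\Theta)\cD$. Since $A_hR_hp_0=P_hAp_0$,
\begin{align*}
  \wh p&=p_0+S(\wh m-Ap_0-\cU^*f),\\
  \wt p&=R_hp_0+S_{h\tau}(\wh m-Ap_0-\cU_h^*f)-S_{h\tau}(I-\Pi_h)\wh m .
\end{align*}
We have $\|p_0-R_hp_0\|_0\le\eta_h^2\cD$. The last term of $\wt p$ has norm
$\lesssim\iota h\cD$ by \eqref{eq:stab2} and \eqref{eq:Pih}. Apply
Lemma~\ref{lem:fixeddata} with $g^a=\wh m-Ap_0$ and $g^b=0$, and use
\eqref{eq:reg}. This gives $\|\wh p-\wt p\|\lesssim\epsilon$.

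Next apply Lemma~\ref{lem:fixeddata} in reflected time, with load $f^*$,
$g^a=\alpha_p(\wh p-p_C^a)$ and $g^b=-\alpha_pp_C^b$. With \eqref{eq:reg} and
\eqref{eq:Pih}, it gives
$\|\wh q-\wt q\|+\|\wh q-\Pi_h\wh q\|\lesssim\epsilon$.

By \eqref{eq:integrated}, every discrete state satisfies
\begin{equation}
  \label{eq:recover}
  (\wh u,\wh p_T)-(u_h,p_{T,h})=(\cK-\cK_h)(F,\beta\wh p)
  +\cK_h\bigl(F-\cI F,\beta(\wh p-p_h)\bigr),
\end{equation}
and $\|F-\cI F\|\lesssim\Theta\cD$. For the state $\wt X$, this identity and
\eqref{eq:quad1} give $\|\wh u-\wt u\|\lesssim\epsilon$.
Lemma~\ref{lem:basic} now yields $\|\wh m-\wh m_h\|\lesssim\epsilon$. By
\eqref{eq:diff} and \eqref{eq:stab3}, also
$\|\wh p-\wh p_h\|\lesssim\epsilon$. The remaining bounds follow from
\eqref{eq:recover} for $\wh X_h$, from \eqref{eq:quad1}, and from
$h\le\eta_h\le C$.
\end{proof}

For first order in \eqref{eq:B1} we only need $\eta_h\le Ch^{1/2}$. This
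follows from a geometric condition of the kind familiar from mixed boundary
value problems \cite{Brown,EF}.

\smallskip
\noindent\textbf{Geometric condition (Condition~G).}
Each point of $\partial\Omega$ is the center of a ball $B$ such that, in
suitable Cartesian coordinates $(x',x_d)$,
\begin{align*}
  \Omega\cap B&=\{x\in B:\psi_-(x')<x_d<\psi_+(x')\},\\
  \Gamma_D\cap B&=\{x\in B:\psi_-(x')<x_d=\psi_+(x')\},
\end{align*}
the latter up to a surface null set. Here $\psi_-$ is Lipschitz or
identically $-\infty$, and $\psi_+$ is Lipschitz or identically $+\infty$.
\smallskip

There is no restriction at points near which only one boundary condition
occurs. A polygon satisfies Condition~G if $\Gamma_D$ and $\Gamma_N$ meet
only at interior angles less than $\pi$: take the bisector as the $x'$-axis.
So does a convex polyhedron with three faces at each vertex, if $\Gamma_D$ is
a union of faces. Indeed, the outer normals of the faces through a point are
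then linearly independent. Hence we can choose $e_d$ with $e_d\cdot n>0$ on
the clamped faces and $e_d\cdot n<0$ on the free ones.

\begin{cor}
\label{cor:main}
Let Assumption~D and Condition~G hold, let $p_C\in H^1_tL^2_x$, and take
$p_C^b=0$. On the grid
\[
  t_k=T\sin^2\frac{\pi k}{2N},\qquad 0\le k\le N,
\]
we have, uniformly for $0\le s_0\le s^*$ and $\lambda\ge\lambda_0$,
\begin{align*}
  \|\wh m-\wh m_h\|+\|\wh p-\wh p_h\|+\|\wh u-\wh u_h\|
   &\lesssim(h+N^{-1})\,\cD,\\
  \|\wh u-\wh u_h\|_{L^2_tH^1_x}+\|\wh p_T-\wh p_{T,h}\|
   &\lesssim(h^{1/2}+N^{-1})\,\cD .
\end{align*}
On an equidistant grid the same bounds hold with $\tau(\sigma+\tau)^{-1/2}$
in place of $N^{-1}$.
\end{cor}

\begin{proof}
Proposition~\ref{prop:besov} gives $\eta_h\le Ch^{1/2}$. On the graded grid,
$\sqrt{t_k}-\sqrt{t_{k-1}}\le\pi\sqrt T/(2N)$, so
$\tau_k\le\pi\sqrt{Tt_k}/N$. By symmetry the same holds with $T-t_{k-1}$ in
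place of $t_k$. Thus $\Theta\le\pi\sqrt T/N$. On an equidistant grid,
$\Theta=\tau(\sigma+\tau)^{-1/2}$. Now apply Theorem~\ref{thm:B}.
\end{proof}

\begin{rmk}
\label{rmk:eta}
Under the two elliptic regularity assumptions in the appendix of \cite{Lee},
$\eta_h=O(h)$. Then \eqref{eq:B2} is of first order in $h$, and \eqref{eq:B1}
is of second order in $h$ for the variational discretization. Those
assumptions are restrictive, however. At a right angle between a clamped and
a free side, the singular exponents $z$ of plane elasticity solve
\cite{Williams}
\[
  (\lambda+\mu)(\lambda+3\mu)\sin^2(\pi z/2)
  =(\lambda+2\mu)^2-(\lambda+\mu)^2z^2 .
\]
Comparing both sides at $z=0$ and $z=1$ shows that there is a root in $(0,1)$
for every $\lambda>0$. So full regularity fails on the square with one
clamped side that is used for the experiments in \cite{Lee}. Condition~G
holds there.
\end{rmk}

\begin{rmk}
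Without Condition~G we obtain no rate for $\eta_h$, but still $\eta_h\to0$ as
$h\to0$, by the compactness argument of \cite{SW}. The embeddings
$L^2(\Omega)^d\subset V^*$ and $Q\subset L^2(\Omega)$ are compact, and the
inverse of $\cB$ depends continuously on
$\lambda^{-1}\in[0,\lambda_0^{-1}]$. So the functions in \eqref{eq:eta} with
normalized data form relatively compact sets, on which finite element
approximation converges uniformly.
\end{rmk}

\section{Sharpness of the temporal estimates}
\label{sec:sharp}

We now show that Corollary~\ref{cor:main} needs both a nonuniform grid and
time regularity of $p_C$. The lower bounds hold for every spatial mesh and
for both control discretizations, because they rest only on
\begin{equation}
  \label{eq:best}
  \|\wh m-\wh m_h\|\ge\|\wh m-\Pi_\tau\wh m\| .
\end{equation}

\begin{theorem}
\label{thm:C}
Fix $\kappa$, $T$, $\gamma$, $\alpha_u$, as well as $\alpha_p>0$ and
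$l<0<L$.
\begin{enumerate}[\rm(i)]
\item Let Assumption~D hold with fixed $F$, $p_0$, $u_C$ and a fixed
$p_C\in H^1_tL^2_x$ such that $p_C(T)\ne0$. There are $c,\sigma_0>0$ such
that, for all $s_0\ge0$ and $\lambda\ge\lambda_0$ with $\sigma\le\sigma_0$,
\[
  \|\partial_t\wh q\|\ge c\,\sigma^{-1/2},
\]
and, on every equidistant grid with $\tau\le\sigma$,
\[
  \|\wh m-\wh m_h\|\ge c\,\tau\sigma^{-1/2}.
\]
\item Let $F=0$ and $X_0=0$. There are $c,c'>0$ with the following property.
For all $s_0\ge0$, $\lambda\ge\lambda_0$ and $N\ge1$ there exist targets with
$\|u_C\|+\|p_C\|\le c'$ such that, on every grid with $N$ steps,
\[
  \|\wh m-\wh m_h\|\ge\frac{c}{1+\sigma N}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume $\sigma\le\min\{1,T\}$. We first show that there are
$c_1,\sigma_0>0$ such that
\begin{equation}
  \label{eq:layer}
  \max_{T-\sigma\le t\le T}\|\wh m(t)\|_0\ge c_1
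  \qquad\text{whenever }\sigma\le\sigma_0 .
\end{equation}
Otherwise this maximum tends to zero along a sequence of parameters with
$\sigma_n\to0$. Let $m_n(s)$, $p_n(s)$, $q_n(s)$ be the corresponding optimal
quantities at time $T-\sigma_ns$, for $0<s<1$. Let $M_n$ be the effective
mass divided by $\sigma_n$; its norm is at most one. Put
$\mathcal H:=L^2(0,1;L^2(\Omega))$. Then $m_n\to0$ in $\mathcal H$. Since
$\rho\ge\sigma$, \eqref{eq:reg} shows that $p_n$ and $q_n$ are bounded in
$H^1(0,1;L^2(\Omega))$. After rescaling, $\cU^*f$ and $\cU^*(\wh u-u_C)$ are
$O(\sigma_n^{1/2})$ in $\mathcal H$. Hence, in $\mathcal H$,
\begin{equation}
  \label{eq:rescaled}
  -M_np_n'+Ap_n\to0,\qquad M_nq_n'+Aq_n-\alpha_p(p_n-p_C(T))\to0 .
\end{equation}
In particular $Ap_n$ and $Aq_n$ are bounded in $\mathcal H$, so $p_n$ and
$q_n$ are bounded in $L^2(0,1;Q)$. By the Aubin--Lions lemma, along a
subsequence they converge in $\mathcal H$ to some
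$p_\infty,q_\infty\in L^2(0,1;Q)$.

Passing to the limit in \eqref{eq:proj} gives $q_\infty=0$, because
$l<0<L$. So $(M_nq_n)'$ and $Aq_n$ tend to zero as distributions, and the
second relation in \eqref{eq:rescaled} gives $p_\infty=p_C(T)$. This function
is independent of $s$. Therefore $M_np_n'=(M_n(p_n-p_\infty))'$ also tends to
zero as a distribution. The first relation now gives $\Delta p_\infty=0$.
Since $p_\infty\in Q$, we get $p_C(T)=0$, a contradiction. This proves
\eqref{eq:layer}.

We have $\wh q(T)=0$, hence $\wh m(T)=0$. By \eqref{eq:layer} and
\eqref{eq:proj},
\[
  c_1\le\sigma^{1/2}\|\partial_t\wh m\|
  \le\gamma^{-1}\sigma^{1/2}\|\partial_t\wh q\|,
\]
which is the first claim.

Let $e_k$ and $b_k$ be the norms of $\wh m-\Pi_\tau\wh m$ and
$\partial_t\wh m$ in $L^2(I_k;L^2(\Omega))$. Since $e_k\le\tau b_k$,
\[
  \sup_{I_k}\|\wh m-\Pi_\tau\wh m\|_0^2\le\tau^{-1}e_k^2+2e_kb_k\le3e_kb_k .
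\]
So the squared oscillation of $\wh m$ on $I_k$ is at most $12e_kb_k$. At most
$2\sigma/\tau$ intervals meet $(T-\sigma,T]$. Using $\wh m(T)=0$, the
Cauchy--Schwarz inequality and \eqref{eq:reg}, we obtain
\[
  c_1^2\le\frac{24\sigma}\tau\sum_ke_kb_k
  \le\frac{24\sigma}\tau\|\wh m-\Pi_\tau\wh m\|\,\|\partial_t\wh m\|
  \lesssim\frac{\sigma^{1/2}}\tau\,\cD\,\|\wh m-\Pi_\tau\wh m\| .
\]
The second claim follows from \eqref{eq:best}.

(ii) Fix $0\ne\phi\in C_c^\infty(\Omega)$ with $|\phi|\le\min\{-l,L\}$, and
set
\[
  m:=\frac{\sin(2\pi Nt/T)}{1+\sigma N}\,\phi,\qquad q:=-\gamma m,\qquad
  p:=Sm .
\]
Choose $u_C:=\cU p$ and $p_C:=p+\alpha_p^{-1}(M\dot q-Aq)$. By
\eqref{eq:mass} and \eqref{eq:maxreg}, these targets are bounded
independently of $s_0$, $\lambda$ and $N$. Since $q(T)=0$, relations
\eqref{eq:adjoint} and \eqref{eq:proj} hold, so $\wh m=m$. At least $N$ of
the $2N$ open half-periods of the sine contain no grid point. On each of
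them, the squared $L^2$ distance from the sine to the constants is
$\frac T{2N}(\frac12-\frac4{\pi^2})>0$. Summing these contributions and using
\eqref{eq:best} proves the claim.
\end{proof}

\begin{rmk}
For $\tau\le\sigma\le\sigma_0$, part~(i) matches the term
$\tau(\sigma+\tau)^{-1/2}$ of Corollary~\ref{cor:main}. With $s_0=0$ and
$\lambda=\alpha^2/\tau$ it gives an error of at least $c\tau^{1/2}$. Thus the
uniform temporal order on equidistant grids is exactly $1/2$. Part~(ii) with
$\sigma\le1/N$ excludes uniform convergence over bounded sets of $L^2$
targets. The manufactured solutions of \cite[Section~6.1]{Lee} have
$p_C(T)=0$, so part~(i) is consistent with the first-order rates reported
there.
\end{rmk}

\appendix

\section{Regularity of the optimal solution and of the mechanical problem}
\label{app:reg}

This appendix proves \eqref{eq:Shlayer}, \eqref{eq:reg} and the bound on
$\eta_h$. It uses none of the error estimates above.

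\subsection{Weighted estimates for the reduced equation}

For $K\ge1$ put
\[
  \rho_K(t):=K\sigma+\min\{t,T-t\},\qquad[v]_K:=\|\rho_K^{1/2}v\|,\qquad
  \|v\|_M^2:=(Mv,v).
\]
Then
\begin{equation}
  \label{eq:slow}
  \rho\le\rho_K\le K\rho,\qquad\sigma|\dot\rho_K|\le K^{-1}\rho_K .
\end{equation}
Thus, for large $K$, the weight varies slowly on the time scale $\sigma$.

\begin{lemma}
\label{lem:weighted}
Let $y=Sg$ and $0\le s_0\le s^*$. Whenever the right-hand sides are finite,
\begin{equation}
  \label{eq:w1}
  \|y\|_\sigma\lesssim\|y\|_{H^1_tL^2_x}\lesssim\sigma^{-1}\|g\|,\qquad
  \|y\|_{L^\infty_tL^2_x}\lesssim\|g\|_{L^\infty_tL^2_x}.
\end{equation}
There are $K_0,C_1\ge1$, depending only on $\kappa$, $\Omega$ and $c_0$, such
that for all $K\ge K_0$ and $g\in H^1_tL^2_x$,
\begin{equation}
  \label{eq:w2}
  [\dot y]_K+\max_{[0,T]}\rho_K^{1/2}\|\dot y\|_M
  \le C_1\bigl([\dot g]_K+K^{1/2}\|g(0)\|_0\bigr).
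\end{equation}
In particular, $\|y\|_\sigma\lesssim\|g\|_\sigma$. The same statements hold
for $S_h$ with $M_h$ in place of $M$, and for $S^*$ with $g(T)$ in place of
$g(0)$.
\end{lemma}

\begin{proof}
The first part of \eqref{eq:w1} follows from \eqref{eq:maxreg}, $y(0)=0$ and
$\rho\lesssim1$. Let $\nu>0$ be the smallest eigenvalue of $A$. Testing with
$y$ and using \eqref{eq:mass} gives
\[
  \frac d{dt}\|y\|_M^2+\frac\nu\sigma\|y\|_M^2\le\nu^{-1}\|g\|_0^2 .
\]
Hence $c_0\sigma\|y(t)\|_0^2\le\sigma\nu^{-2}\|g\|_{L^\infty_tL^2_x}^2$,
which is the second part.

Let $z\in L^2_tQ\cap C([0,T];L^2(\Omega))$ be the variational solution of
$\partial_t(Mz)+Az=\dot g$ with $Mz(0)=g(0)$. Its primitive solves the
equation for $y$, so $z=\dot y$. The energy identity and \eqref{eq:slow} give
\[
  \frac d{dt}\bigl(\rho_K\|z\|_M^2\bigr)+\nu\rho_K\|z\|_0^2
  \le\nu^{-1}\rho_K\|\dot g\|_0^2+K^{-1}\rho_K\|z\|_0^2 .
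\]
The last term is absorbed if $K\ge K_0:=\max\{1,2/\nu\}$. Moreover,
\[
  \rho_K(0)\|z(0)\|_M^2=K\sigma(M^{-1}g(0),g(0))\le Kc_0^{-1}\|g(0)\|_0^2 .
\]
Integration proves \eqref{eq:w2}. Taking $K=K_0$ and using \eqref{eq:w1}
gives $\|y\|_\sigma\lesssim\|g\|_\sigma$. For $S_h$, replace $g$ by $P_hg$
and note that $A_h\ge\nu$. For $S^*$, reflect in time.
\end{proof}

\subsection{Time regularity of the optimal control, state and adjoint}

\begin{proposition}
\label{prop:reg}
Under Assumption~D, the bound \eqref{eq:reg} holds uniformly for
$0\le s_0\le s^*$ and $\lambda\ge\lambda_0$.
\end{proposition}

\begin{proof}
We omit the hats. Split $p=p^a+p^b$ and $q=q^a+q^b$, where
\begin{align*}
  p^a&:=p_0+S(m-Ap_0),& p^b&:=-S\cU^*f,\\
  q^a&:=\alpha_pS^*(p-p_C^a),&
  q^b&:=S^*\bigl(\alpha_u\cU^*(u-u_C)-\alpha_pp_C^b\bigr).
\end{align*}
The constraints give $\|m\|_{L^\infty_tL^2_x}\lesssim\cD$, and the norm of
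$\cU^*$ is at most $C\sigma$. We apply \eqref{eq:w1} to $p^a$ and $p^b$, then
\eqref{eq:integrated} to $u$, and then \eqref{eq:w1} to $q^a$ and $q^b$. This
gives
\begin{equation}
  \label{eq:easy}
  \|p\|_{L^\infty_tL^2_x}+\|q\|_{L^\infty_tL^2_x}+\|u\|
  +\|\dot p^b\|+\|\dot q^b\|\lesssim\cD .
\end{equation}
By \eqref{eq:maxreg}, also $\|\nabla p\|+\|\nabla q\|\lesssim\cD$. It remains
to bound the weighted norms of $\dot m$, $y:=\dot p^a$ and $z:=\dot q^a$.

Since $\sigma>0$, we know that $q\in H^1_tL^2_x$. By \eqref{eq:proj}, the
same is true of $m$, and
\[
  \gamma\|m(t)-m(s)\|_0^2\le-\bigl(m(t)-m(s),q(t)-q(s)\bigr)
\]
for all $s,t$. Hence $\gamma\|\dot m\|_0^2\le-(\dot m,\dot q)$ almost
everywhere. Fix $K\ge K_0$ and let $Z:=[\dot m]_K<\infty$. Below, $C_K$
denotes constants that may depend on $K$ and on the quantities allowed in
$\lesssim$. By \eqref{eq:easy},
\begin{equation}
  \label{eq:mono}
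  \gamma Z^2\le-\int_0^T\rho_K(\dot m,z)\,dt+C_K\cD Z .
\end{equation}

Put $r:=\dot p^b-\dot p_C^a$, so that $[r]_K\le C_K\cD$. As in the proof of
Lemma~\ref{lem:weighted}, $y$ and $z$ are the variational solutions of
\begin{align*}
  \partial_t(My)+Ay&=\dot m,& My(0)&=m(0)-Ap_0,\\
  -\partial_t(Mz)+Az&=\alpha_p(y+r),& Mz(T)&=-\alpha_p(p-p_C^a)(T).
\end{align*}
The endpoint conditions, \eqref{eq:mass} and \eqref{eq:easy} give
\begin{equation}
  \label{eq:ends}
  \rho_K(0)^{1/2}\|y(0)\|_M+\rho_K(T)^{1/2}\|z(T)\|_M\le C_K\cD .
\end{equation}
Two applications of \eqref{eq:w2} give
\begin{equation}
  \label{eq:yz}
  \begin{aligned}
  {}[y]_K+\max\rho_K^{1/2}\|y\|_M&\le C_1Z+C_K\cD,\\
  {}[z]_K+\max\rho_K^{1/2}\|z\|_M&\le\alpha_pC_1^2Z+C_K\cD .
  \end{aligned}
\end{equation}

In the product rule for variational solutions the diffusion terms cancel:
\[
  \frac d{dt}(My,z)=(\dot m,z)-\alpha_p(y+r,y).
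\]
Multiply by $\rho_K$ and integrate by parts. The result is
\begin{align*}
  -\int_0^T\rho_K(\dot m,z)\,dt
  ={}&\int_0^T\dot\rho_K(My,z)\,dt-\rho_K(My,z)\Big|_0^T\\
  &-\alpha_p[y]_K^2-\alpha_p\int_0^T\rho_K(r,y)\,dt .
\end{align*}
By \eqref{eq:slow} and \eqref{eq:mass}, the first term on the right is at
most $K^{-1}[y]_K[z]_K$. In each boundary term, one factor is bounded by
\eqref{eq:ends} and the other by \eqref{eq:yz}. The term $-\alpha_p[y]_K^2$
is nonpositive, and the last term is at most $C_K\cD[y]_K$. Inserting these
bounds and \eqref{eq:yz} into \eqref{eq:mono}, we find
\[
  \gamma Z^2\le K^{-1}\alpha_pC_1^3Z^2+C_K\cD(Z+\cD).
\]
The constant $C_1$ does not depend on $K$. We choose
$K:=\max\{K_0,2\alpha_pC_1^3/\gamma\}$ and obtain $Z\lesssim\cD$. Now
\eqref{eq:reg} follows from \eqref{eq:yz}, \eqref{eq:easy} and
$\rho\le\rho_K$.
\end{proof}

\subsection{Spatial regularity of the mechanical problem}

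We use one-sided difference quotients in the manner of Savar\'e
\cite{Savare} and of Ebmeyer and Frehse \cite{EF}. We apply them to the mixed
form, which keeps the constants independent of $\lambda$. For the total
pressure we need a result of Costabel and McIntosh \cite[Section~4]{CM}. On a
bounded Lipschitz domain there are linear operators $\mathsf R$ and
$\mathsf K$ such that
\begin{equation}
  \label{eq:CM}
  r=\mathsf R\nabla r+\mathsf Kr\qquad\forall r\in L^2(\Omega),
\end{equation}
where $\mathsf R:H^s(\Omega)^d\to H^{s+1}(\Omega)$ is bounded for $s=-1$ and
$s=0$, and $\mathsf K:L^2(\Omega)\to H^1(\Omega)$ is bounded.

\begin{proposition}
\label{prop:besov}
Under Condition~G, $\eta_h\le Ch^{1/2}$.
\end{proposition}

\begin{proof}
Let $(w,r)=\cK(F,g)$ with $g\in Q$ and $\|F\|_0+\|\nabla g\|_0=1$. Then
$\|w\|_1+\|r\|_0\le C$, so it suffices to consider small $h$. Extend $w$, $r$
and $g$ by zero outside $\Omega$.

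\emph{Local differences.}
Let $B$ be a ball from Condition~G, or a ball inside $\Omega$, for which we
set $\psi_\pm=\pm\infty$. Let $B'$ be the concentric ball of half the radius,
and choose $\chi\in C_c^\infty(B)$ with $\chi=1$ on $B'$. Let $\Lambda\ge1$
bound the Lipschitz constants of $\psi_\pm$, and put
\[
  G:=\{x:x_d>\psi_-(x')\},\qquad\mathcal C:=\{y:y_d\ge\Lambda|y'|\}.
\]
Translation by $y\in\mathcal C$ maps each of the sets $G$ and
$\{x_d\ge\psi_+(x')\}$ into itself. The trace of $w$ vanishes on
$\partial\Omega\cap G\cap B$. Hence $w\in H^1(G\cap B)^d$, and
\begin{equation}
  \label{eq:constraint}
  \dive w+\lambda^{-1}r=g\qquad\text{in }G\cap B .
\end{equation}
For small $y\in\mathcal C$ write $\delta v:=v(\cdot+y)-v$. The function
$\chi\delta w$ belongs to $H^1(G\cap B)^d$ and vanishes on
$(G\cap B)\setminus\Omega$. So its restriction to $\Omega$ lies in $V$. The
segments $[x,x+y]$ with $x\in G\cap\operatorname{supp}\chi$ stay in
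$G\cap B$. Thus $\delta w$ and $\delta g$ have norms at most $C|y|$ in
$L^2(G\cap\operatorname{supp}\chi)$.

Let $\Xi:=((2\mu)^{1/2}\varepsilon(w),\lambda^{-1/2}r)$ in $\Omega$, and
$\Xi:=0$ elsewhere. Its $L^2$ norm is at most $C$. Test \eqref{eq:K} with
$(\chi^2\delta w,0)$. By \eqref{eq:constraint},
$-\dive\delta w=\lambda^{-1}\delta r-\delta g$. Every term containing $F$,
$\nabla\chi$ or $\delta g$ is bounded by $C|y|$. What remains is
\[
  \Bigl|\int_G\chi^2\,\Xi\cdot\delta\Xi\,dx\Bigr|\le C|y| .
\]
Since $\chi\Xi$ vanishes outside $G$, a change of variables gives
\[
  \int_G\chi^2\delta(|\Xi|^2)\,dx
  \le\int_{\mathbb R^d}\bigl(\chi(x-y)^2-\chi(x)^2\bigr)|\Xi|^2\,dx\le C|y| .
\]
The identity $|\delta\Xi|^2=\delta(|\Xi|^2)-2\,\Xi\cdot\delta\Xi$ now yields
$\int_G\chi^2|\delta\Xi|^2\,dx\le C|y|$. Korn's inequality for
$\chi\delta w\in V$ gives
\begin{equation}
  \label{eq:nikolskii}
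  \|\delta w\|_{H^1(\Omega\cap B')}\le C|y|^{1/2}.
\end{equation}

\emph{Smoothing of the displacement.}
Choose $\varphi\in C_c^\infty(\operatorname{int}\mathcal C)$ with integral
one, and put $w^B(x):=\int\varphi(y)w(x+hy)\,dy$. This function is smooth and
vanishes on $B'\cap\{x_d\ge\psi_+(x')\}$. In $\Omega\cap B'$,
\[
  \partial_j\nabla w^B(x)=-h^{-1}\int\partial_j\varphi(y)
  \bigl(\nabla w(x+hy)-\nabla w(x)\bigr)\,dy .
\]
Therefore \eqref{eq:nikolskii} gives
\[
  \|w-w^B\|_{H^1(\Omega\cap B')}+h\|w^B\|_{H^2(\Omega\cap B')}\le Ch^{1/2}.
\]
Finitely many of the balls $B'$ cover $\overline\Omega$. Gluing the functions
$w^B$ by a subordinate smooth partition of unity gives
$w_1\in V\cap H^2(\Omega)^d$ with $\|w-w_1\|_1+h\|w_1\|_2\le Ch^{1/2}$.

\emph{The total pressure.}
In $H^{-1}(\Omega)^d$ we have $\nabla r=F+2\mu\dive\varepsilon(w)$. Put
\[
  r_1:=\mathsf R\bigl(F+2\mu\dive\varepsilon(w_1)\bigr)+\mathsf Kr .
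\]
By \eqref{eq:CM}, $r-r_1=2\mu\,\mathsf R\dive\varepsilon(w-w_1)$. Hence
$\|r-r_1\|_0+h\|r_1\|_1\le Ch^{1/2}$. Interpolating $(w_1,r_1)$ gives
$\dist_h(w,r)\le Ch^{1/2}$.

\emph{The Dirichlet Laplacian.}
Let $w\in D(A)$ with $\|\Delta w\|_0=1$. Near each boundary point, $\Omega$
has the form required in Condition~G with $\psi_-=-\infty$ and with
$\partial\Omega$ in place of $\Gamma_D$. The first two steps apply with
$\Xi=\nabla w$; they need neither \eqref{eq:constraint} nor Korn's
inequality. They give $w_1\in Q\cap H^2(\Omega)$ with
$\|w-w_1\|_1+h\|w_1\|_2\le Ch^{1/2}$. Hence
$\|\nabla(w-R_hw)\|_0\le Ch^{1/2}$.
\end{proof}

\end{document}
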